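# Limited Independence Separates the Elastic Net from the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $x_0\in\mathbb R^n$ from $y=Ax_0+w\in\mathbb R^m$, with $m/n\to\delta$, when the entries of $A$ are Gaussian but only $k$-wise independent. The signal and the noise are deterministic, with non-zero limiting empirical laws. For the elastic net with a fixed ridge parameter $\rho>0$, we show that the error formula of Montanari and Nguyen holds whenever $k\to\infty$, however slowly. Our main result is that this fails for the LASSO, even when $k$ is a power of $n$. Fix $\delta<1$, an $\ell_1$ penalty $\lambda>0$, and a signal whose fraction of non-zero entries converges to that of its limiting law, which lies in $(0,1)$. We construct a matrix, with law depending on the instance, whose entries are $\lfloor n^{1/500}\rfloor$-wise independent Gaussians and for which the mean squared error is at least $n^{1/100}$ with high probability, for all $0\le\rho\le n^{-1/10}$. Conversely, the Gaussian formula for the LASSO holds when $k\ge Cn$, and already when $k\ge C\log n$ if $\delta>1$.

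## 1 Background and Main Result

Let a signal $x_0\in\mathbb R^n$ be observed through $y=Ax_0+w$, where $A\in\mathbb R^{m\times n}$. The elastic net [ZH05] minimizes

$$\mathcal C_\rho(x;A)=\frac12\|A(x-x_0)-w\|^2+\lambda\|x\|_1+\frac\rho2\|x\|^2, \tag{1}$$

and the LASSO is the case $\rho=0$. Montanari and Nguyen [MN17] proved that for $\rho>0$ the limiting error is the same for all matrices with standardized i.i.d. entries having $4+\epsilon$ moments. They left the case $\rho=0$ open. Universality of the LASSO has since been proved for independent entries under tail conditions [HS23], so the restriction $\rho>0$ may look like an artifact of their proof.

We show that it marks a real boundary, which appears when one asks how much independence is needed. There are matrices in which any $n^{1/500}$ entries are exactly independent Gaussians, for which the formula of [MN17] is correct at every fixed $\rho>0$, and for which the LASSO error diverges.

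### 1.1 Mathematical conventions

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M_S$ for the columns of $M$ indexed by $S$. Scalar functions act on vectors entrywise. The *residual* of $x$ is $w-A(x-x_0)$. Positive constants $c,C$ do not depend on $n$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one, and $n$ is always taken large.

The Wasserstein distance of order $q$ is $\mathcal W_q$. A function $\psi:\mathbb R^2\to\mathbb R$ is pseudo-Lipschitz if $|\psi(a)-\psi(b)|\le C(1+\|a\|+\|b\|)\|a-b\|$. We set $\psi_{\rm av}(x,x_0)=\frac1n\sum_j\psi(x_j,x_{0,j})$.

A *Gaussian matrix*, usually denoted $G$, has i.i.d. $\mathcal N(0,1/m)$ entries. A random matrix $A$ is

- **$k$-wise Gaussian** if any $k$ of its entries are independent $\mathcal N(0,1/m)$ variables;
- **$k$-matching** if $\mathbb E\,p(A)=\mathbb E\,p(G)$ for all polynomials $p$ of degree at most $k$.

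The first property implies the second.

### 1.2 Main result

We keep the assumptions of [MN17] on the signal and the noise, and exclude the zero signal:

- $x_0$ is deterministic, and its empirical law converges in $\mathcal W_{10}$ to that of $X_0$, with $\mathbb P(X_0\ne0)>0$.
- $w$ is deterministic, and its empirical law converges in $\mathcal W_4$ to a law with second moment $\sigma^2>0$.
- $m/n\to\delta\in(0,\infty)$, and $\lambda>0$ is fixed.

**Theorem 1.** *Suppose in addition that $\delta<1$ and $\|x_0\|_0/n\to\mathbb P(X_0\neq0)\in(0,1)$. There are $\lfloor n^{1/500}\rfloor$-wise Gaussian matrices $A$, with law depending on $(x_0,w,\lambda)$, such that w.h.p. the following holds. For every $\rho\in[0,n^{-1/10}]$, every minimizer $\hat x$ of $\mathcal C_\rho(\cdot\,;A)$ satisfies*

$$\frac1n\|\hat x-x_0\|^2\ge n^{1/100}.$$

To state the positive counterpart, we recall the Gaussian prediction. Let $\eta(u;a)=\operatorname{sign}(u)(|u|-a)_+$, and let $Z\sim\mathcal N(0,1)$ be independent of $X_0$. Put $U=X_0+\tau_*Z$ and $f=\eta(\cdot\,;\alpha\tau_*)/(1+\gamma)$, where $(\tau_*,\alpha,\gamma)$ solves

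$$\tau_*^2=\sigma^2+\frac1\delta\mathbb E(f(U)-X_0)^2,\qquad \chi\equiv\frac{\lambda}{\alpha\tau_*}=1-\frac{\mathbb P(|U|\ge\alpha\tau_*)}{\delta(1+\gamma)},\qquad \rho=\chi\gamma. \tag{2}$$

The solution exists and is unique, by [MN17] for $\rho>0$ and by [BM12] for $\rho=0$. Let $\psi^*=\mathbb E\,\psi(f(U),X_0)$.

**Theorem 2.** *Fix $\rho\geq0$ and a pseudo-Lipschitz $\psi$. Let $A$ be $k_n$-matching, and let $\hat x$ minimize (1). Then $\psi_{\rm av}(\hat x,x_0)\to\psi^*$ in probability in each of the following cases, where $C$ is a sufficiently large constant:*

*(a) $\rho>0$ and $k_n\to\infty$;*

*(b) $\rho=0$, $\delta>1$ and $k_n\ge C\log n$;*

*(c) $\rho=0$, $\delta\le1$ and $k_n\ge Cn$.*

In the setting of Theorem 1, therefore, any diverging amount of independence suffices for the elastic net, while the amount needed for the LASSO lies between $n^{1/500}$ and $Cn$. Part (b) shows that Theorem 1 cannot extend to $\delta>1$. We have not optimized the exponents, and we do not determine the exact threshold.

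The construction rests on one consequence of optimality: a LASSO residual $\hat r$ satisfies $|\langle Av,\hat r\rangle|\le\lambda\|v\|_1$ for every $v$. Suppose that $Av=\kappa\theta$ for unit vectors $v,\theta$, where $\kappa$ is small and $\|v\|_1\ll\kappa\sqrt n$. Then the LASSO must nearly cancel the component of its residual along $\theta$. If that component would otherwise equal $t$, the minimizer moves by about $|t|/\kappa$.

For a generic $\theta$ we have $t=O(1)$, which is harmless. We must therefore both hide such a vector $v$ and steer the residual towards $\theta$, without changing the joint law of any $k$ entries.

### 1.3 Related literature

The Gaussian LASSO error was computed in [BM12] using approximate message passing (AMP). An extension to i.i.d. or weakly correlated entries was anticipated in [Mon12, Section 6.7]. Independent entries are treated in [KM11, MN17, PH17, HS23], block dependence in [LS24], and linearly dependent covariates in a sparse regime in [MP26].

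Dudeja, Sen and Lu [DSL24] prove universality for nearly deterministic matrices when the objective is strongly convex. Theorem 2(a) is in the same spirit. Their signal and noise are random and independent of the matrix, so Theorem 1 does not decide whether their strong convexity assumption is necessary.

The negative results we know of use features of the design that are visible in its low-order marginals. The isotropic counterexample of [HS23] changes the limiting spectrum, and the failure of basis pursuit in [LM14] comes from heavy-tailed entries. Both mechanisms are excluded in Theorem 1. Limited independence within rows was used for sparse recovery guarantees in [JKM19]. We are not aware of an earlier separation between the elastic net and LASSO errors under limited independence.

Several of our tools have precedents.

- Hiding a vector by a negative spike while preserving the spectrum is *quiet spectral planting* [BKW20, BBK+21]. Sparse negative spikes were applied to restricted isometry in [DKWB21]. Those works bound a low-degree likelihood ratio, whereas we need exact equality of marginals of polynomial order.
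- Correcting a law on the Boolean cube to exact $k$-wise independence goes back to [AGM03]. The use of duality and hypercontractivity for this purpose follows [OZ18].
- Comparing densities by moment matching at low frequencies and smoothing at high frequencies is classical; see [HKK+26] for a recent use.
- Polynomial approximation of AMP is from [BLM15]. Lemma 6 is a variant of the local stability arguments of [BM12, MM21].

### 1.4 Outline

Section 2 states three propositions and deduces Theorem 1. They are proved in Section 3. Section 4 proves Theorem 2, and Section 5 proves two auxiliary lemmas. The known results that we use are stated in Section 6.

## 2 Proof of Theorem 1

### 2.1 Three intermediate results

Throughout Sections 2 and 3, set

$$k=\lfloor n^{1/500}\rfloor,\qquad K=2\lfloor n^{1/120}/2\rfloor,\qquad \kappa=K^{-6},\qquad L=K^{23}.$$

Then $K\ge k^4$ and $\kappa^2\ge n^{-1/10}$. Fix $0<\beta<\min\{1-\delta,\mathbb P(X_0=0)\}$. Choose a set $J$ of $\lfloor\beta n\rfloor$ coordinates on which $x_0$ vanishes. Let $I$ be its complement and $N=|I|$, so that $N-m\ge cn$.

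The columns in $J$ will steer the residual.

**Proposition 3.** *There is a random pair $(\theta,M)$, with $\theta$ uniform on $S^{m-1}$ and $M\in\mathbb R^{m\times n}$, such that:*

*(i) $M_I$ is a Gaussian matrix independent of $\theta$, and $M_J$ is $K$-matching conditionally on $(\theta,M_I)$.*

*(ii) W.h.p., $\|M\|\le C$, and a minimizer $\tilde x$ of $\mathcal C_0(\cdot\,;M)$ and its residual $\tilde r$ satisfy*

$$\|\tilde x\|\le C\sqrt n,\qquad |\langle\theta,\tilde r\rangle|\ge cK^{-5}\sqrt n.$$

The columns in $I$ will hide $v$. For $u\in S^{N-1}$, let $\mathsf P_u$ be the law of an $m\times N$ matrix with i.i.d. rows $\mathcal N(0,(\mathrm{Id}-(1-\kappa^2)uu^T)/m)$. For a law $\mu$ on the sphere, let $\mathsf P_\mu=\int\mathsf P_u\,\mu(du)$.

**Proposition 4.** *There is a law $\mu$ on $S^{N-1}$ such that $v\sim\mu$ satisfies $\mathbb Evv^T=\mathrm{Id}/N$ and $\mathbb E\|v\|_1\le C\sqrt{n/L}$. Moreover, there is a $K$-matching law $\mathsf P^*\ll\mathsf P_\mu$ that is contiguous to $\mathsf P_\mu$: if $\mathsf P_\mu(\mathcal E_n)\to0$, then $\mathsf P^*(\mathcal E_n)\to0$.*

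The last proposition turns matching moments into independence.

**Proposition 5.** *Every $K$-matching $A\in\mathbb R^{m\times n}$ can be coupled with a $k$-wise Gaussian matrix $A'$ and an orthogonal matrix $O$ satisfying $Ow=w$, so that $\|A'-OA\|\le1/n$ w.h.p.*

We will repeatedly use monotonicity. If $e'\in\partial\mathcal C_\rho(x';A)$ and $e''\in\partial\mathcal C_\rho(x'';A)$, then

$$\|A(x'-x'')\|^2\le\langle e'-e'',x'-x''\rangle. \tag{3}$$

### 2.2 The construction

*Proof of Theorem 1.* Take $(\theta,M)$ from Proposition 3. Multiply $\theta$ by an independent radius to obtain $h\sim\mathcal N(0,\mathrm{Id}/m)$. Draw $v\sim\mu$ independently, and view it as a vector in $\mathbb R^n$ supported on $I$. Define

$$A^0=M+(\kappa h-Mv)v^T.$$

Then $A^0_I\sim\mathsf P_\mu$, and $A^0_J=M_J$ is $K$-matching conditionally on $A^0_I$.

Call a matrix $A$ *bad* if the conclusion of Theorem 1 holds for $A+E$ whenever $\|E\|\le1/n$. We claim that $A^0$ is bad w.h.p.

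Put $t=\langle\theta,\tilde r\rangle$ and $\tilde s=M^T\tilde r\in\lambda\partial\|\tilde x\|_1$. W.h.p. we have $\kappa|t|\ge cK^{-11}\sqrt n$ and $\|h\|=1+o(1)$. Since $v$ is independent of $M$, Markov's inequality also gives, w.h.p.,

$$|\langle v,\tilde x-x_0\rangle|+|\langle v,\tilde s\rangle|\le\log n,\qquad \|v\|_1\le K^{-23/2}\sqrt n\log n=o(\kappa|t|). \tag{4}$$

We work on these events and on the event in Proposition 3(ii).

Let $\bar A=A^0+E$ with $\|E\|\le1/n$, and let $0\le\rho\le\kappa^2$. By (4), the residual $r'$ of $\tilde x$ under $\bar A$ satisfies $\|r'-\tilde r\|\le C\log n$. Also $\|\bar A\|\le C$ and

$$\bar A^T\tilde r=\tilde s+\big(\kappa\|h\|t-\langle v,\tilde s\rangle\big)v+E^T\tilde r.$$

Hence the subgradient $e=\tilde s+\rho\tilde x-\bar A^Tr'$ of $\mathcal C_\rho(\cdot\,;\bar A)$ at $\tilde x$ obeys

$$\|e\|\le2\kappa|t|+C\kappa^2\sqrt n+C\log n\le3\kappa|t|.$$

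Suppose that a minimizer $\hat x$ of $\mathcal C_\rho(\cdot\,;\bar A)$, with residual $\hat r$, has $\|\hat x\|\le|t|/(100\kappa)$. Since $|t|/\kappa\ge cK\sqrt n$, we get $\|\hat x-\tilde x\|\le|t|/(50\kappa)$. By (3),

$$\|\hat r-r'\|^2\le\|e\|\,\|\hat x-\tilde x\|\le 3t^2/50.$$

Thus $\|\hat r-\tilde r\|\le|t|/3$, and so $|\langle\theta,\hat r\rangle|\ge2|t|/3$. As $\bar Av=\kappa h+Ev$, it follows that $|\langle\bar Av,\hat r\rangle|\ge\kappa|t|/2$. But optimality gives $\bar A^T\hat r\in\lambda\partial\|\hat x\|_1+\rho\hat x$, so

$$|\langle\bar Av,\hat r\rangle|\le\lambda\|v\|_1+\rho\|\hat x\|\le\big(o(1)+\tfrac1{100}\big)\kappa|t|.$$

This is a contradiction. Every minimizer therefore has norm at least $cK\sqrt n$, and mean squared error at least $cK^2\ge n^{1/100}$. This proves the claim.

Now draw $A_I$ from $\mathsf P^*$, and draw $A_J$ from the conditional law of $A^0_J$ given $A_I^0=A_I$. The resulting matrix $A$ is $K$-matching. The conditional probability, given the first block, that the matrix is not bad tends to zero in $\mathsf P_\mu$-probability. By contiguity it does so in $\mathsf P^*$-probability, so $A$ is bad w.h.p.

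Finally, take $A'$ and $O$ from Proposition 5. Since $Ow=w$, we have $\mathcal C_\rho(\cdot\,;A')=\mathcal C_\rho(\cdot\,;O^TA')$, and $\|O^TA'-A\|\le1/n$ w.h.p. Thus $A'$ has the required properties. ∎

## 3 Proof of Propositions 3, 4 and 5

### 3.1 Proof of Proposition 3

We first state two lemmas, valid for all $\delta>0$. Take $\rho=0$ in (2), and set $\Xi=\chi(U-f(U))$. Then $|\Xi|\le\lambda$ and $\mathbb P(|\Xi|=\lambda)=(1-\chi)\delta<\delta$. Fix $\zeta>0$ such that

$$\mathbb P(|\Xi|\ge\lambda-2\zeta)<(1-3\zeta)\delta. \tag{5}$$

A matrix $M$ with $n$ columns is *$C_0$-regular* if $\|M\|\le C_0$, and $\|Mz\|\ge\|z\|/C_0$ whenever $\|z\|_0\le(1-\zeta)m$. By Fact 12 and a union bound over supports, Gaussian matrices with $m$ or $m-1$ rows are $C_0$-regular w.h.p., for some constant $C_0$.

**Lemma 6.** *For each $C_0$ there are constants $c_1,C_1>0$ with the following properties. Let $M$ be $C_0$-regular, let $\|y\|\le C_0\sqrt n$, and let $F(x)=\frac12\|y-Mx\|^2+\lambda\|x\|_1$.*

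*(a) For all $z$, $\|z\|\le C_1(\|Mz\|+\|z\|_1/\sqrt n)$.*

*(b) Suppose that some $x$ and $g\in\lambda\partial\|x\|_1$ satisfy*

$$\|g-M^T(y-Mx)\|\le c_1\sqrt n,\qquad \#\{j:|g_j|\ge\lambda-\zeta\}\le(1-2\zeta)m.$$

*If $e'\in\partial F(x')$ and $e''\in\partial F(x'')$ have norm at most $c_1\sqrt n$, then $\|x'-x''\|\le C_1\|e'-e''\|$.*

**Lemma 7.** *Let $r$ be the LASSO residual for a Gaussian matrix $G$. The joint empirical law of $(x_0,G^Tr)$ converges weakly, in probability, to that of $(X_0,\Xi)$.*

Lemma 6 is proved in Section 5. Lemma 7 is essentially known [BM12, MM21], and is derived in Section 4.

*Proof of Proposition 3.* We solve a Gaussian LASSO problem without its $\theta$-row. We then push a few inactive columns just past the threshold $\lambda$, and make the missing row positive on those columns.

**Step 1: the Gaussian problem.** Condition on $\theta$, and use an orthonormal basis whose last vector is $\theta$. In this basis write $w=(w^\circ,w_m)$. W.h.p., $|w_m|\le\log n$.

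Let $H$ be an $(m-1)\times n$ Gaussian matrix and put $y^\circ=Hx_0+w^\circ$. Let $x$ be a LASSO minimizer for $(H,y^\circ)$, with residual $r$, and set

$$g=H^Tr,\qquad T=\{j\in J:|g_j|<\lambda\}.$$

Lemma 7 applies to $g$. Indeed, its law depends on $w^\circ$ only through $\|w^\circ\|$, and changing the variance from $1/m$ to $1/(m-1)$ amounts to rescaling $x_0$ and $w^\circ$ by $1+o(1)$. Consequently, w.h.p.,

$$c\le\|r\|^2/m\le C,\qquad \#\{j:|g_j|\ge\lambda-\zeta\}\le(1-2\zeta)m,\qquad |T|\ge cn. \tag{6}$$

The first bound uses $\|g\|/\|H\|\le\|r\|\le\|y^\circ\|$, and the second uses (5). For the third, apply Lemma 7 to the closed set $\{0\}\times\{\pm\lambda\}$. Since $\mathbb P(X_0=0,|\Xi|=\lambda)<\mathbb P(X_0=0)$, a positive fraction of the zero coordinates of $x_0$ have $|g_j|<\lambda$. These zero coordinates are exchangeable, so the same holds within $J$.

Conditionally on $T$ and $H_{T^c}$, the columns in $T$ are independent Gaussian vectors conditioned on $|\langle H_j,r\rangle|<\lambda$. To see this, fix $T_0\subseteq J$, and let $r_0$ be the LASSO residual computed without the columns in $T_0$. It is a function of $H_{T_0^c}$, because $x_0$ vanishes on $J$. By the optimality conditions, $T=T_0$ exactly when $|\langle H_j,r_0\rangle|<\lambda$ on $T_0$ and $|\langle H_j,r_0\rangle|=\lambda$ on $J\setminus T_0$. In that case $r=r_0$.

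Under this conditioning, the $g_j$ with $j\in T$ are therefore i.i.d. with law $\nu$, the law $\mathcal N(0,\|r\|^2/m)$ conditioned on $(-\lambda,\lambda)$. They are independent of the components of these columns orthogonal to $r$.

**Step 2: resampling.** If the first bound in (6) fails, let $M$ be $H$ with an independent Gaussian row appended. Otherwise $\nu$ has a density between $c$ and $C$ on $(-\lambda,\lambda)$. Put

$$\Delta=\lambda K^{-2},\qquad\epsilon=K^{-3}.$$

With $\mathrm{Le}_i$ the Legendre polynomials, define $q$ on $(-\lambda,\lambda)$ by

$$q(s)\,\nu(ds)=\sum_{i=0}^K\frac{2i+1}{2\lambda}\mathrm{Le}_i(s/\lambda)\,\mathrm{Le}_i(1+K^{-2})\,ds.$$

Then $\int pq\,d\nu=p(\lambda+\Delta)$ whenever $\deg p\le K$. We have $|\mathrm{Le}_i|\le1$ on $[-1,1]$ and $\mathrm{Le}_i(1+K^{-2})\le(1+3/K)^i\le e^3$. Hence

$$\|q\|_\infty\le CK^2,\qquad\int q^2d\nu\le CK^2. \tag{7}$$

Let $\mathsf N$ and $\mathsf N_+\le2\mathsf N$ be the laws of $Z$ and $|Z|$. By (7),

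$$\nu\otimes\mathsf N+\epsilon\,(\delta_{\lambda+\Delta}-q\nu)\otimes\mathsf N_+ \tag{8}$$

is a probability measure. It agrees with $\nu\otimes\mathsf N$ on polynomials of degree at most $K$.

Independently for $j\in T$, draw $(\tilde g_j,\xi_j)$ from (8) as follows. First couple $\tilde g_j$ to $g_j$ so that they differ with probability at most $C\epsilon K$. Then draw $\xi_j$ from its conditional law given $\tilde g_j$. For $j\notin T$, set $\tilde g_j=g_j$ and draw $\xi_j\sim\mathsf N$ independently. Define

$$\tilde H=H+\frac{r(\tilde g-g)^T}{\|r\|^2},\qquad M=\begin{pmatrix}\tilde H\\ \xi^T/\sqrt m\end{pmatrix}.$$

Condition on $T$, $H_{T^c}$, $\xi_{T^c}$ and the components orthogonal to $r$. A polynomial of degree at most $K$ in $M$ is then a polynomial of degree at most $K$ in the independent pairs $(\tilde g_j,\xi_j)$, $j\in T$. Its expectation is the same as under $\nu\otimes\mathsf N$, the choice that makes $M$ Gaussian. This proves (i).

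**Step 3: the minimizer for $\tilde H$.** The remaining estimates hold w.h.p. We have $\|\tilde g-g\|=o(\sqrt n)$, so $\|\tilde H-H\|=o(1)$ and $\tilde H$ is regular. Both $x$ and $x_0$ vanish on $T$, so $\tilde Hx=Hx$ and $\tilde Hx_0=Hx_0$. Also $\tilde H^Tr=\tilde g$. Thus $(x,g)$ meets the hypothesis of Lemma 6(b) for

$$F(z)=\tfrac12\|y^\circ-\tilde Hz\|^2+\lambda\|z\|_1.$$

Let $x^\circ$ minimize $F$, and let $V=\{j\in T:\tilde g_j=\lambda+\Delta\}$. Then $c\epsilon n\le|V|\le C\epsilon n$. Since $\tilde g-\Delta\mathbf 1_V\in\lambda\partial\|x\|_1$, we have $-\Delta\mathbf 1_V\in\partial F(x)$ and

$$F(x+z)-F(x)\ge\tfrac12\|\tilde Hz\|^2-\Delta\langle\mathbf 1_V,z\rangle.$$

Equality holds when $z$ is a positive multiple of $\mathbf 1_V$. Taking $z=c\Delta\mathbf 1_V$ gives $F(x^\circ)-F(x)\le-c\Delta^2|V|$. The inequality at $z=x^\circ-x$ and Lemma 6(b) now give, respectively,

$$\sum_{j\in V}x_j^\circ\ge c\epsilon\Delta n,\qquad\|x^\circ-x\|\le C\Delta\sqrt{\epsilon n}. \tag{9}$$

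**Step 4: the last row.** Given $(H,\tilde g)$, the $\xi_j$ are independent, and each $|\xi_j|$ has law $\mathsf N_+$. In particular $\|\xi\|\le2\sqrt n$, so $\|M\|\le C$. Comparing objective values with those at $x_0$ and using Lemma 6(a), we get $\|x^\circ\|,\|\tilde x\|\le C\sqrt n$.

The conditional mean of $\xi_j$ is $\mathbb E|Z|$ on $V$, zero outside $T$, and at most $2\epsilon|q(\tilde g_j)|$ in modulus on $T\setminus V$. By (7) and Markov's inequality, $\sum_{T\setminus V}q(\tilde g_j)^2\le K^2n\log n$. By (9), the conditional mean of $\langle\xi,x^\circ-x_0\rangle$ is therefore at least

$$c\epsilon\Delta n-C\epsilon K\sqrt{n\log n}\cdot\Delta\sqrt{\epsilon n}=(c-o(1))\epsilon\Delta n.$$

Its conditional variance is at most $\|x^\circ-x_0\|^2\le Cn$. Hence $\langle\xi,x^\circ-x_0\rangle\ge cK^{-5}n$.

Let $t=\langle\theta,\tilde r\rangle=w_m-\langle\xi,\tilde x-x_0\rangle/\sqrt m$. Optimality of $\tilde x$ says that $t\xi/\sqrt m\in\partial F(\tilde x)$. If this vector has norm above $c_1\sqrt n$, then $|t|\ge c\sqrt n$ and we are done. Otherwise Lemma 6(b) gives $\|\tilde x-x^\circ\|\le C|t|$, and so

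$$cK^{-5}\sqrt n\le\frac{\langle\xi,x^\circ-x_0\rangle}{\sqrt m}\le|w_m|+C|t|.$$

This proves (ii). ∎

### 3.2 Proof of Proposition 4

Let $\mathsf Q$ be the law of an $m\times N$ Gaussian matrix $B$, and let $\pi$ be the uniform law on $S^{N-1}$. With $b=m(\kappa^{-2}-1)$, define

$$\Lambda_u(B)=\frac{d\mathsf P_u}{d\mathsf Q}=\kappa^{-m}e^{-b\|Bu\|^2/2},\qquad\Lambda=\int\Lambda_u\,\pi(du),\qquad\pi_B(du)=\frac{\Lambda_u(B)}{\Lambda(B)}\pi(du).$$

**Step 1: the measure $\pi_B$.** Let $u\sim\pi_B$. Its projection $z$ onto the row space of $B$ has a density on the unit ball proportional to

$$(1-\|z\|^2)^{(N-m-2)/2}e^{-b\|Bz\|^2/2}.$$

This density is even, and its potential has Hessian at least $(N-m-2)\mathrm{Id}+bB^TB$. Given $z$, the kernel component of $u$ is uniform on a sphere of radius at most one in dimension $N-m$. Fact 11 therefore gives, for all unit vectors $a$ and all $j\ge1$,

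$$\mathbb E_{\pi_B}|\langle u,a\rangle|^j\le(Cj/N)^{j/2}. \tag{10}$$

It also gives $\mathbb E_{\pi_B}\langle u,a_i\rangle^2\le1/(bs_i^2)$, where $a_i$ is the right singular vector of $B$ with singular value $s_i>0$.

**Step 2: restoring the spectrum.** By sign symmetry, $\mathbb E_{\pi_B}uu^T$ is diagonal in a singular basis. Since $\nabla\log\Lambda=-bB\,\mathbb E_{\pi_B}uu^T$, we get $\|\nabla\log\Lambda\|_F^2\le\sum_is_i^{-2}$. The Gaussian Poincaré inequality and the mean of an inverse Wishart matrix yield

$$\operatorname{Var}_{\mathsf Q}(\log\Lambda)\le\frac1m\mathbb E_{\mathsf Q}\operatorname{tr}(BB^T)^{-1}=\frac m{N-m-1}\le C.$$

A Gaussian integral gives $\mathbb E_{\mathsf Q}\Lambda_u\Lambda_{u'}=(1-(1-\kappa^2)^2\langle u,u'\rangle^2)^{-m/2}$. Hence

$$\mathbb E_{\mathsf Q}\Lambda^2\le\frac{\int_{-1}^1(1-s^2)^{(N-m-3)/2}ds}{\int_{-1}^1(1-s^2)^{(N-3)/2}ds}\le C.$$

By the Paley–Zygmund inequality, $\mathsf Q(\Lambda\ge1/2)\ge c$. Together with the variance bound, this shows that $\mathsf Q(\Lambda<s)\to0$ as $s\downarrow0$, uniformly in $n$.

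For any $\mu$, define $d\mathsf P'=\Lambda^{-1}d\mathsf P_\mu$. If $\varphi(B)$ is invariant under right rotations, then $\mathbb E_{\mathsf Q}[\varphi\Lambda_u/\Lambda]$ does not depend on $u$. Averaging over $\pi$ shows that it equals $\mathbb E_{\mathsf Q}\varphi$. Thus $\mathsf P'$ is a probability measure, under which $\Lambda$ and $\|B\|_F$ have the same laws as under $\mathsf Q$. It is contiguous to $\mathsf P_\mu$, because

$$\mathsf P'(\mathcal E)\le\mathsf P_\mu(\mathcal E)/s+\mathsf Q(\Lambda<s).$$

**Step 3: choosing $\mu$.** Let $\bar v\in\mathbb R^N$ have i.i.d. symmetric entries, with $\bar v_i^2$ Gamma distributed of shape $1/(2L)$ and scale $2L$. Let $\mu$ be the law of $v=\bar v/\|\bar v\|$. By the Gamma–Dirichlet factorization, $v$ is independent of $\|\bar v\|$. Direct calculation gives

$$\mathbb E|\bar v_1|\le CL^{-1/2},\qquad\mathbb E\bar v_1^{2a}=\prod_{i=0}^{a-1}(1+2Li)\le L^a(2a-1)!!. \tag{11}$$

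As $\|\bar v\|^2$ has mean $N$ and variance $2LN=o(N^2)$, we get $\mathbb E\|v\|_1=\mathbb E\|\bar v\|_1/\mathbb E\|\bar v\|\le C\sqrt{n/L}$. Symmetry gives $\mathbb Evv^T=\mathrm{Id}/N$.

Let $\mathcal H_j\subset L^2(\pi)$ be the space of spherical harmonics of degree $j$. Define $Y_j\in\mathcal H_j$ by requiring $\int Yd\mu=\int YY_j\,d\pi$ for all $Y\in\mathcal H_j$. Then $Y_0=1$ and $Y_1=0$. We claim that

$$\|Y_j\|_{L^2(\pi)}^2\le(12LN^{1/4})^j,\qquad2\le j\le K. \tag{12}$$

Take $Y\in\mathcal H_j$ of unit norm, extended as a homogeneous harmonic polynomial. It is an eigenfunction of the Ornstein–Uhlenbeck operator with eigenvalue $-j$. Thus $Y=\sum_{|a|=j}c_a\mathrm{He}_a$ in the orthonormal Hermite basis. Integrating in polar coordinates,

$$\sum c_a^2=N(N+2)\cdots(N+2j-2)\le(3N)^j.$$

In one variable, $\mathbb E\,\mathrm{He}_\ell(\bar v_1)=0$ for $\ell=1,2,3$. The formula $\mathrm{He}_\ell(s)=\mathbb E(s+\mathrm iZ)^\ell/\sqrt{\ell!}$ and (11) give $|\mathbb E\,\mathrm{He}_\ell(\bar v_1)|\le(2L)^{\ell/2}$ for all $\ell$. At most $2^jN^{j/4}$ multi-indices of weight $j$ have all their non-zero entries at least $4$. By Cauchy–Schwarz,

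$$|\mathbb EY(\bar v)|^2\le(3N)^j(4LN^{1/4})^j.$$

Since $\mathbb EY(\bar v)=\mathbb E\|\bar v\|^j\,\mathbb EY(v)$ and $\mathbb E\|\bar v\|^j\ge N^{j/2}$, (12) follows.

**Step 4: comparing moments.** Let $p$ have degree at most $K$, and put $\Psi(u)=\mathbb E_{\mathsf Q}[p\Lambda_u/\Lambda]$. For orthogonal $O$,

$$\Psi(Ou)=\mathbb E_{\mathsf Q}[p(BO^T)\Lambda_u(B)/\Lambda(B)]$$

is a polynomial of degree at most $K$ in $O$. The rotations of $\Psi$ therefore span a finite sum of spaces $\mathcal H_j$, all of whose elements are trigonometric polynomials of degree at most $K$ on every great circle. Since $\operatorname{Re}(u_1+\mathrm iu_2)^j\in\mathcal H_j$, only $j\le K$ can occur. Consequently

$$\mathbb E_{\mathsf P'}p-\mathbb E_{\mathsf Q}p=\int\Psi\,d(\mu-\pi)=\sum_{j=2}^K\mathbb E_{\mathsf Q}[p\,\Phi_j],\qquad\Phi_j(B)=\int Y_j\,d\pi_B. \tag{13}$$

Fix $B$, and let $O$ be Haar distributed on $SO(N)$. Then $\Phi_j(BO)=\int Y_j(O^Tu)\,\pi_B(du)$. Fact 13(i) and (10) give

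$$\mathbb E_O\,\Phi_j(BO)^2\le\|Y_j\|_{L^2(\pi)}^2(Cj/N)^{j/2}.$$

Apply Fact 10(ii) and (12), and then average over $B$, using that $\mathsf Q$ is rotation invariant. We obtain

$$\|\Phi_j\|_{L^{K+1}(\mathsf Q)}\le(CK^{9/2}LN^{-1/4})^{j/2}.$$

The quantity in parentheses is $O(n^{-1/48})$. By (13), Hölder's inequality and Fact 10(i), there is $\epsilon_n\to0$ such that

$$|\mathbb E_{\mathsf P'}p-\mathbb E_{\mathsf Q}p|\le\epsilon_n\|p\|_{L^1(\mathsf Q)}\qquad\text{whenever }\deg p\le K.$$

By the Hahn–Banach theorem, there is $\varphi$ with $\|\varphi\|_\infty\le\epsilon_n$ such that $\mathbb E_{\mathsf P'}p-\mathbb E_{\mathsf Q}p=\mathbb E_{\mathsf Q}[\varphi p]$ for all these $p$. Then

$$\mathsf P^*=\frac{\mathsf P'+(\epsilon_n-\varphi)\mathsf Q}{1+\epsilon_n}$$

is a $K$-matching probability measure. It is contiguous to $\mathsf P_\mu$ because $\mathsf P^*(\mathcal E)\le\mathsf P'(\mathcal E)+2\epsilon_n$. It is absolutely continuous with respect to $\mathsf P_\mu$ because $\mathsf P_\mu$ has a positive density. ∎

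### 3.3 Proof of Proposition 5

Let $O$ be Haar distributed among the orthogonal matrices fixing $w$, independently of $A$.

**Step 1: characteristic functions.** We claim that every matrix $T$ with at most $k+1$ non-zero entries satisfies

$$\big|\mathbb Ee^{\mathrm i\sqrt m\langle T,OA\rangle}-e^{-\|T\|_F^2/2}\big|\le Ce^{-cK/k}. \tag{14}$$

The matrix $OA$ is $K$-matching. If $\|T\|_F^2\le K/100$, Taylor expansion bounds the left side by $2(\|T\|_F^2/2)^{K/2}/(K/2)!\le2e^{-cK}$.

Suppose now that $\|T\|_F^2>K/100$. It suffices to bound the expectation itself. Let $\Pi$ project onto $w^\perp$, and let $S$ index the non-zero columns of $T$. Since $\|w\|_\infty\le\|w\|_4\le Cn^{1/4}$, we have $\|\Pi T\|_F^2\ge\|T\|_F^2/2$.

Each entry of $A_S^T\Pi A_S-\mathrm{Id}$ is a quadratic polynomial with Gaussian $L^2$ norm at most $C/\sqrt m$. By moment matching and Fact 10(i), its $L^q$ norm is at most $Cq/\sqrt m$ for even $q\le K/2$. Markov's inequality then gives $A_S^T\Pi A_S\succeq\mathrm{Id}/2$ outside an event of probability $e^{-cK}$.

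Fix such an $A$. The matrix $\Pi TA^T\Pi$ has rank at most $k+1$ and squared Frobenius norm at least $\|T\|_F^2/4$. Its singular values $s_1\ge s_2\ge\cdots$ thus satisfy $s_1^2\ge cK/k$. Up to an additive constant, $\langle T,OA\rangle$ is distributed as $\sum_{a\le k+1}s_aO'_{aa}$, with $O'$ Haar distributed on $O(m-1)$.

Condition on columns $2,\dots,k+1$ of $O'$. Then $O'_{11}$ is distributed as

$$\Big(1-\sum_{a=2}^{k+1}(O'_{1a})^2\Big)^{1/2}\omega,$$

where $\omega$ is a coordinate of a uniform unit vector in dimension $m-1-k$. The prefactor exceeds $1/2$ except with probability $e^{-cm}$. Fact 13(ii) now proves (14).

**Step 2: densities.** With an independent Gaussian matrix $G$, put

$$X=\sqrt m\big(\sqrt{1-n^{-4}}\,OA+n^{-2}G\big).$$

Then $\|X/\sqrt m-OA\|\le1/n$ w.h.p. For a set $S$ of at most $k+1$ entries, let $p_S$ be the density of $X_S$, and let $\phi_S$ be the standard Gaussian density on $\mathbb R^S$. Fourier inversion, (14) and $K\ge k^4$ give

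$$\|p_S-\phi_S\|_\infty\le Cn^{2(k+1)}e^{-cK/k}\le e^{-ck^3}\equiv\varepsilon. \tag{15}$$

**Step 3: exact marginals.** Let $\mathsf P$ be the law of $X$, and let $\mathsf N$ be the standard Gaussian law on $\mathbb R^{mn}$. Put $R=k^{3/4}$ and $\mathcal D=[-R,R]^{mn}$, and consider the finite measure

$$\mathsf P_1=\mathsf P|_{\mathcal D}+\mathsf N|_{\mathcal D^c}.$$

For $|S|\le k$, including $S=\emptyset$, write the marginal density of $\mathsf P_1$ as $(1+\varphi_S)\phi_S$. Outside $[-R,R]^S$ we have $\varphi_S=0$. Inside, restricting $\mathsf P$ to $\mathcal D$ lowers $p_S$ by at most

$$\sum_{j\notin S}\Big(p_S-\int_{-R}^Rp_{S\cup\{j\}}\,dx_j\Big)\le mn\big(2e^{-R^2/2}\phi_S+(1+2R)\varepsilon\big),$$

by (15). The term $\mathsf N|_{\mathcal D^c}$ adds at most $2mne^{-R^2/2}\phi_S$. Since $\phi_S\ge e^{-kR^2}=e^{-k^{5/2}}$ on $[-R,R]^S$, we conclude that

$$\|\varphi_S\|_\infty\le e^{-k^{3/2}/3}.$$

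The same calculation with $S=\emptyset$ shows that $\mathsf P(\mathcal D)\to1$.

Define

$$\varphi=\sum_{|S|\le k}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\varphi_{S'}.$$

The $\varphi_S$ come from the marginals of the single signed measure $\mathsf P_1-\mathsf N$. Each inner sum therefore has zero Gaussian mean in each coordinate of $S$. Möbius inversion gives $\mathbb E_{\mathsf N}[\varphi\mid x_S]=\varphi_S$ for all $|S|\le k$. Moreover,

$$\|\varphi\|_\infty\le(2mn+1)^ke^{-k^{3/2}/3}\equiv\varepsilon'\to0.$$

Thus $\mathsf P_2=(\mathsf P_1+(\varepsilon'-\varphi)\mathsf N)/(1+\varepsilon')$ is a probability measure whose marginals on any $k$ entries are exactly standard Gaussian. Since $\mathsf P_2\ge\mathsf P|_{\mathcal D}/(1+\varepsilon')$, its total variation distance from $\mathsf P$ tends to zero. Couple $\sqrt mA'\sim\mathsf P_2$ so that it equals $X$ w.h.p. ∎

## 4 Polynomial AMP & Proof of Theorem 2

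### 4.1 AMP recursions

Given scalar functions $f_s$, start from $x^0=0$ and $z^0=y$, and iterate

$$u^s=x^s+A^Tz^s,\qquad x^{s+1}=f_s(u^s),\qquad z^{s+1}=y-Ax^{s+1}+b_sz^s. \tag{16}$$

The coefficients are deterministic. With $\tau_0^2=\sigma^2+\mathbb EX_0^2/\delta$ and $U_s=X_0+\tau_sZ$, they are given by

$$b_s=\frac{\mathbb E[Zf_s(U_s)]}{\delta\tau_s},\qquad\tau_{s+1}^2=\sigma^2+\frac1\delta\mathbb E(f_s(U_s)-X_0)^2.$$

**Lemma 8.** *Fix $\rho\ge0$, and let $A$ be $k_n$-matching with $k_n\to\infty$. For every $\epsilon>0$ there are random vectors $u,x$ such that w.h.p.*

$$\|A^T(y-Ax)-\chi(u-x)\|\le\epsilon\sqrt n,\qquad\|x-f(u)\|\le\epsilon\sqrt n, \tag{17}$$

*and the empirical law of $(x_0,u)$ is within $\epsilon$ of the law of $(X_0,U)$ in $\mathcal W_2$.*

*Proof.* We begin with a transfer principle. Let $p=p_n$ be polynomials of bounded degree such that $|p(G)|\le a$ w.h.p., for a constant $a>0$. For fixed even $q$, Cauchy–Schwarz and Fact 10(i) give $\mathbb Ep(G)^q\le a^q+o(1)\,\mathbb Ep(G)^q$. Hence $\mathbb Ep(A)^q=\mathbb Ep(G)^q\le(1+o(1))a^q$. Since $q$ is arbitrary,

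$$|p(A)|\le2a\quad\text{w.h.p.} \tag{18}$$

Now take $A=G$ and $f_s=\eta(\cdot\,;\alpha\tau_s)/(1+\gamma)$. We have $y-Gx^{s+1}=z^{s+1}-b_sz^s$ and $G^Tz^s=u^s-x^s$. By Fact 14 and (2), $b_s\to1-\chi$, and $(u,x)=(u^t,x^{t+1})$ has all the required properties for a large fixed $t$. We will approximate this pair by polynomials in $G$.

Compare two runs of (16) with the same $G$ and $w$, marking the second with primes. If $f_s$ is Lipschitz, then

$$\|x^{s+1}-x'^{\,s+1}\|\le\operatorname{Lip}(f_s)\|u^s-u'^{\,s}\|+\|(f_s-f_s')(u'^{\,s})\|. \tag{19}$$

The same inequality in $L^2$, for $U_s$ and $U_s'$, controls the changes in $b_s$ and $\tau_{s+1}$. All other operations in (16) are linear, with bounded norm w.h.p.

Suppose the signal takes finitely many values, each with positive limiting frequency, and the $f'_s$ are polynomials. We show by induction on $s$ that, up to time $s$, this run and its scalar parameters can be approximated arbitrarily well by runs with Lipschitz functions. Vectors are compared w.h.p. in the norm $\|\cdot\|/\sqrt n$. Time zero is immediate.

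If the statement holds at time $s$, Fact 14 shows that the joint empirical law of the signal and $u'^{\,s}$ converges in $\mathcal W_2$ to its predicted limit. Thus $\|u'^{\,s}\|^2/n$ is bounded w.h.p., and by the moment bound above it is bounded in expectation. Coordinates with equal signal values are identically distributed, so each coordinate of $u'^{\,s}$ has a bounded second moment. By Fact 10(i), it has bounded moments of every order. The empirical convergence therefore holds in every $\mathcal W_q$.

We can now take for $f_s$ a truncation of $f_s'$ that makes the last term of (19) small. Choosing the accuracy at time $s$ after this truncation completes the induction.

Return to the soft-thresholding run. Quantize $x_0$ finely to a finite-valued signal $x_0'$ as above, with limit $X_0'$. For $s=0,\dots,t$ in turn, choose a polynomial $f_s'$ close to $f_s$ in $L^2$ of the law of $U_s'$. This is possible because $U_s'$ has Gaussian tails. By (19), the resulting pair $(u,x)=(u'^{\,t},f_t'(u'^{\,t}))$ has the required properties for $G$, with any prescribed accuracy. Its entries are polynomials in $G$ of degree independent of $n$.

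Evaluate these polynomials at $A$. The first inequality in (17) transfers by (18), applied to the normalized squared norm. Every joint empirical moment of $(x_0',u)$ also converges, by (18), to that of $(X_0',U_t')$. This law is determined by its moments, so the empirical law converges in every $\mathcal W_q$. The two remaining assertions follow. ∎

### 4.2 Proof of Theorem 2

**Lemma 9.** *In cases (b) and (c) of Theorem 2, $A$ is $C_0$-regular w.h.p., for some constant $C_0$.*

The proof is deferred to Section 5.

*Proof of Theorem 2.* Take $u,x$ from Lemma 8. It suffices to show that $\|\hat x-f(u)\|/\sqrt n$ is w.h.p. bounded by a quantity that vanishes with $\epsilon$. By (2) and the definition of soft thresholding,

$$g\equiv\chi(u-f(u))-\rho f(u)\in\lambda\partial\|f(u)\|_1.$$

In case (a), put $g_1=A^T(y-Ax)-\rho x$ and $\hat g=A^T(y-A\hat x)-\rho\hat x\in\lambda\partial\|\hat x\|_1$. By (17), $\|g-g_1\|\le C\epsilon\sqrt n$. Monotonicity gives $\langle\hat g-g,f(u)-\hat x\rangle\le0$. Therefore

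$$\begin{aligned}\rho\|x-\hat x\|^2&\le\langle\hat g-g_1,x-\hat x\rangle\\&\le\langle g-g_1,x-\hat x\rangle+\langle\hat g-g,x-f(u)\rangle\\&\le C\epsilon\sqrt n\,\|x-\hat x\|+2\lambda\epsilon n.\end{aligned}$$

Hence $\|\hat x-f(u)\|\le C\sqrt{\epsilon n}$. No bound on $\|A\|$ is needed here.

In cases (b) and (c), Lemma 9 and (17) give $\|g-A^T(y-Af(u))\|\le C\epsilon\sqrt n$. By (5) and the $\mathcal W_2$ bound, the fraction of coordinates with $|g_j|\ge\lambda-\zeta$ is at most $(1-3\zeta)\delta+\epsilon^2/\zeta^2$. For small $\epsilon$, Lemma 6(b) applies and gives $\|\hat x-f(u)\|\le C\epsilon\sqrt n$. ∎

*Proof of Lemma 7.* Apply the last paragraph with $A=G$. It shows that $G^Tr$ is within $C\epsilon\sqrt n$ of $\chi(u-f(u))$. Let $\epsilon\downarrow0$. ∎

## 5 Proof of Auxiliary Lemmas

### 5.1 Proof of Lemma 6

Let $S$ index the $\min\{n,\lfloor(1-\zeta)m\rfloor\}$ entries of $z$ of largest modulus. Then $\|z_{S^c}\|\le\|z\|_1/\sqrt{|S|}$ and $\|z_S\|\le C_0(\|Mz\|+C_0\|z_{S^c}\|)$. This proves (a).

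For (b), convexity gives $F(x')\le F(0)+c_1\sqrt n\|x'\|$, while (a) gives $\|x'\|\le C\sqrt n+CF(x')/\sqrt n$. For small $c_1$ it follows that $\|x'\|\le C\sqrt n$, with $C$ independent of $c_1$. The same bound holds for $x$, since $g-M^T(y-Mx)\in\partial F(x)$.

By (3), $\|M(x'-x)\|^2\le Cc_1n$. The vector $g'=e'+M^T(y-Mx')\in\lambda\partial\|x'\|_1$ therefore satisfies $\|g'-g\|^2\le Cc_1n$. If $x_j'\ne0$, then either $|g_j|\ge\lambda-\zeta$ or $|g_j'-g_j|>\zeta$. For small $c_1$, the second alternative occurs at most $\zeta m/2$ times.

The same reasoning applies to $x''$, so $\|x'-x''\|_0\le(1-\zeta)m$. Regularity and (3) now give $\|x'-x''\|\le C_0^2\|e'-e''\|$. ∎

### 5.2 Proof of Lemma 9

Set $(d,b)=(n,\log n)$ in case (b), and $(d,b)=(\lfloor(1-\zeta)m\rfloor,n)$ in case (c). In both cases $m-d\ge cn$. Fix a set $S$ of $d$ columns. By Fact 12, there is a constant $\epsilon\in(0,1)$ such that $G_S^TG_S$ has an eigenvalue below $\epsilon$ with probability at most $e^{-5n}$. For $s\ge C$, it has an eigenvalue above $s$ with probability at most $e^{-cns}$.

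For a large constant $R$, let $\ell=\lceil b\sqrt{R/\epsilon}\,\rceil$. With $\mathrm{Ch}_\ell$ the Chebyshev polynomial of degree $\ell$, put

$$p(s)=\mathrm{Ch}_\ell\big(1+2(\epsilon-s)/R\big)^2.$$

The usual trigonometric and hyperbolic formulas for $\mathrm{Ch}_\ell$ give:

- $p\le e^{4b+4}$ on $[0,\epsilon]$, and $p\le1$ on $[\epsilon,R]$;
- $p(s)\le(4s/R)^{2\ell}\le e^{9ns/\sqrt{\epsilon R}}$ for $s>R$;
- $p\ge e^{2b}/4$ on $[0,\epsilon/2]\cup[2R,\infty)$.

For large $R$, the upper bounds imply $\mathbb E\operatorname{tr}p(G_S^TG_S)\le3n$. This trace has degree $4\ell\le Cb$, so the same bound holds for $A$. By Markov's inequality, $A_S^TA_S$ has an eigenvalue outside $(\epsilon/2,2R)$ with probability at most $12ne^{-2b}$.

Take a union bound over the single set $S$ in case (b), or over at most $2^n$ sets in case (c). Since a bounded number of these sets cover all columns, $\|A\|$ is bounded as well. ∎

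## 6 Useful Facts

**Fact 10** (Hypercontractivity; see [BGL14]).

*(i) A polynomial $p$ of degree at most $D$ in Gaussian variables satisfies $\|p\|_{L^q}\le(q-1)^{D/2}\|p\|_{L^2}$ for $q\ge2$. By interpolation, $\|p\|_{L^2}\le3^D\|p\|_{L^1}$ and $\|p\|_{L^{1+1/D}}\le9\|p\|_{L^1}$.*

*(ii) Let $j\le N-2$, and let $\Phi$ lie in the span of the functions $O\mapsto Y(O^Tu)$ on $SO(N)$, with $Y\in\mathcal H_j$ and $u\in S^{N-1}$. Then $\|\Phi\|_{L^q}\le(q-1)^{2j}\|\Phi\|_{L^2}$ for $q\ge2$.*

For (ii), in the Hilbert–Schmidt metric $SO(N)$ has Ricci curvature $(N-2)/4$, and $\Phi$ is a Laplace eigenfunction with eigenvalue $j(j+N-2)/2$. The Bakry–Émery theorem gives the exponent $j(j+N-2)/(N-2)\le2j$.

**Fact 11** ([BL76, Theorem 5.1]). *Suppose the density of $z$ is the product of the $\mathcal N(0,\Sigma)$ density and an even log-concave function. Then $\mathbb E|\langle a,z\rangle|^j\le(a^T\Sigma a)^{j/2}\,\mathbb E|Z|^j$ for all vectors $a$ and all $j\ge1$.*

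**Fact 12** ([DS01, CD05]). *For an $m\times d$ Gaussian matrix and $t>0$,*

$$\mathbb P\big(s_{\max}>1+\sqrt{d/m}+t\big)\le e^{-mt^2/2}.$$

*If $d\le m$, then also*

$$\mathbb P(s_{\min}\le t)\le\Big(\frac{emt}{m-d+1}\Big)^{m-d+1}.$$

**Fact 13** (Spherical formulas). *Let $\omega_d$ be a coordinate of a uniform unit vector in $\mathbb R^d$.*

*(i) For $Y\in\mathcal H_j$, Haar distributed $O\in SO(N)$, and unit vectors $u,u'$ with $\langle u,u'\rangle=s$,*

$$\mathbb E\,Y(O^Tu)Y(O^Tu')=\|Y\|_{L^2(\pi)}^2\,\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,\omega_{N-1}\big)^j.$$

*(ii) For all real $s$, $|\mathbb Ee^{\mathrm is\sqrt d\,\omega_d}|\le C(e^{-cs^2}+e^{-cd})$.*

Part (i) combines the addition theorem with Laplace's integral for Gegenbauer polynomials [AH12]. Part (ii) is in [BCG18].

**Fact 14** (State evolution). *Run (16) with $A=G$ and Lipschitz, piecewise smooth $f_s$. For each $s$, the empirical law of $(x_0,u^s)$ converges in $\mathcal W_2$, in probability, to that of $(X_0,U_s)$ [BM11]. For $f_s=\eta(\cdot\,;\alpha\tau_s)/(1+\gamma)$, one has $\tau_s\to\tau_*$, and*

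$$\big(\|x^{s+1}-x^s\|+\|z^{s+1}-z^s\|\big)/\sqrt n\to0$$

*in probability, as $n\to\infty$ and then $s\to\infty$ ([BM12] for $\rho=0$; [MN17, Section 4] for $\rho>0$).*

These references use an empirical coefficient that converges to $b_s$. Replacing it by $b_s$ changes each fixed iterate by $o(\sqrt n)$.

## References

[AGM03] N. Alon, O. Goldreich, and Y. Mansour, *Almost k-wise independence versus k-wise independence*, Inform. Process. Lett., 2003.

[AH12] K. Atkinson and W. Han, *Spherical harmonics and approximations on the unit sphere*, Springer, 2012.

[BBK+21] A. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. Wein, *Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs*, COLT, 2021.

[BCG18] S. Bobkov, G. Chistyakov, and F. Götze, *Berry–Esseen bounds for typical weighted sums*, Electron. J. Probab., 2018.

[BGL14] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and geometry of Markov diffusion operators*, Springer, 2014.

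[BKW20] A. Bandeira, D. Kunisky, and A. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, ITCS, 2020.

[BL76] H. Brascamp and E. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal., 1976.

[BLM15] M. Bayati, M. Lelarge, and A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Ann. Appl. Probab., 2015.

[BM11] M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inf. Theory, 2011.

[BM12] M. Bayati and A. Montanari, *The LASSO risk for Gaussian matrices*, IEEE Trans. Inf. Theory, 2012.

[CD05] Z. Chen and J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl., 2005.

[DKWB21] Y. Ding, D. Kunisky, A. Wein, and A. Bandeira, *The average-case time complexity of certifying the restricted isometry property*, IEEE Trans. Inf. Theory, 2021.

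[DS01] K. Davidson and S. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, 2001.

[DSL24] R. Dudeja, S. Sen, and Y. M. Lu, *Spectral universality of regularized linear regression with nearly deterministic sensing matrices*, arXiv:2208.02753.

[HKK+26] J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, and S. Tiegel, *Rigorous implications of the low-degree heuristic*, arXiv:2601.05850.

[HS23] Q. Han and Y. Shen, *Universality of regularized regression estimators in high dimensions*, Ann. Statist., 2023.

[JKM19] P. Jung, R. Kueng, and D. Mixon, *Derandomizing compressed sensing with combinatorial design*, arXiv:1812.08130.

[KM11] S. Korada and A. Montanari, *Applications of the Lindeberg principle in communications and statistical learning*, IEEE Trans. Inf. Theory, 2011.

[LM14] G. Lecué and S. Mendelson, *Necessary moment conditions for exact reconstruction via basis pursuit*, arXiv:1404.3116.

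[LS24] S. Lahiry and P. Sur, *Universality in block dependent linear models with applications to nonparametric regression*, arXiv:2401.00344.

[MM21] L. Miolane and A. Montanari, *The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning*, Ann. Statist., 2021.

[MN17] A. Montanari and P.-M. Nguyen, *Universality of the elastic net error*, ISIT, 2017; complete version dated July 3, 2017.

[Mon12] A. Montanari, *Graphical models concepts in compressed sensing*, arXiv:1011.4328.

[MP26] S. Mesforush and R. Parhi, *Lasso universality under linearly dependent covariates in the sparse regime*, arXiv:2608.08390.

[OZ18] R. O'Donnell and Y. Zhao, *On closeness to k-wise uniformity*, RANDOM, 2018.

[PH17] A. Panahi and B. Hassibi, *A universal analysis of large-scale regularized least squares solutions*, NIPS, 2017.

[ZH05] H. Zou and T. Hastie, *Regularization and variable selection via the elastic net*, J. R. Statist. Soc. B, 2005.
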